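# Inductive-deductive systems beyond finite description length: which families of theories have a learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baskiotis, Sebag and Teytaud studied systems that infer consistent axioms from random theorems of an unknown theory. They obtained fast convergence on finitely described theories and arbitrarily slow convergence on the family of all theories. We determine what happens for every other family. The language is countable, the risk is the probability that the next example is not proved, and computation is unrestricted.

A randomized system can have a convergence rate on a family if and only if some prior gives every member positive probability. A deterministic system can have one if and only if countably many complete theories contain all the members. A predictor whose answers need not be jointly consistent can have one if and only if the family is a countable union of pairwise consistent subfamilies. Over an essentially undecidable, recursively axiomatized base, these three conditions differ. In particular, there is a family on which finitely described random axioms have risk at most $(1+o(1))/n$, while every deterministic system is arbitrarily slow.

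**Key words:** Induction, Deduction, Universal Rates, Strictly Positive Measures

## 1 Introduction

An inductive-deductive system receives random theorems of an unknown theory and proposes consistent axioms from which later examples should follow. Baskiotis, Sebag & Teytaud (2007), hereafter BST, show that choosing the shortest such axioms converges quickly if the target has a finite description (their Theorem 3). Without any assumption on the target, convergence still holds but can be arbitrarily slow (their Corollaries 5 and 7).

This paper asks how far the assumption of a finite description can be weakened. For the shortest-axiom rule it can hardly be weakened at all. Other systems go much further, and we find their exact limits.

**Formalisation.** Fix a countable first-order language and a consistent set of axioms $\mathfrak Z$. Implication and consistency are always meant over $\mathfrak Z$. A *theory* is a consistent, deductively closed set of sentences containing $\mathfrak Z$, and a *completion* is a complete theory. As in BST, $T$ is the set of theories that have a finitely described axiom set. We use only that $T$ is countable and contains every consistent finite extension of $\mathfrak Z$.

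A *rule* maps each finite sequence of sentences to a possibly random set of accepted sentences. We distinguish three kinds of rule:

- a *predictor* never accepts both a sentence $e$ and its negation $\neg e$;
- a *system* always outputs a theory;
- a *finitary system* always outputs a member of $T$.

The *shortest-axiom rule*, called induction-deduction by BST, lists $T$ by description length, with ties in a fixed order. It outputs the first theory containing the sample.

For a theory $t$, let $D(t)$ be the set of probability distributions on its sentences. Examples $e_1,e_2,\dots$ are drawn independently from some $M\in D(t)$, and $H_n$ is the output on the first $n$ of them. The *risk* is
$$r_n(M)=P(e_{n+1}\notin H_n).$$
For a system, this is the expected sum of the relative incompleteness and the falsity of BST. Both terms are needed, because any fixed completion has zero incompleteness. Allowing inconsistent axioms would not help, since they refute every example.

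**Goals of the study.** A *rate* is a positive sequence $R(n)\to0$. A rule *learns a family $\mathcal F$ of theories at rate $R$* if $r_n(M)=O(R(n))$ for every $t\in\mathcal F$ and every $M\in D(t)$. The implied constant may depend on $M$. The rule *learns* $\mathcal F$ if it does so at some rate.

Otherwise the rule is *arbitrarily slow* on $\mathcal F$. This means that for every rate $R$ there are $t\in\mathcal F$ and one fixed $M\in D(t)$ with $\limsup_n r_n(M)/R(n)=\infty$. Our goal is to identify the families that each kind of rule can learn.

**Related work.** For binary classification, Benedek & Itai (1994) characterize nonuniform learnability, Bousquet *et al.* (2021) classify universal rates, and Lu (2024) characterizes target-dependent mistake bounds. A theory is a partial concept in the sense of Alon *et al.* (2021). These characterizations put no logical constraint on the learner's output, so they correspond to our predictors. Corollary 2 shows that consistency alone can change the optimal risk from zero to arbitrarily slow.

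The closest recent work concerns proper learning from positive examples. Ben-David *et al.* (2026a) characterize its randomized version and separate it from the deterministic one, for which Ben-David *et al.* (2026b) prove independence from ZFC. In that model the output must belong to the target class, and the difficulty is false positives on unseen negative points. Here any consistent theory may be output, and the test and training distributions coincide. We obtain exact characterizations, in ZFC, for both randomized and deterministic systems.

Priors on completions are studied by Gaifman & Snir (1982), Demski (2012) and Hutter *et al.* (2013). For sequence prediction, Ryabko (2010) shows that a countably supported prior succeeds whenever any predictor does. Here a prior is also necessary, but countably supported priors do not suffice.

The conditions we arrive at are classical in the study of measures on Boolean algebras (Horn & Tarski, 1948; Kelley, 1959). Our upper bounds use standard methods, namely enumeration (Gold, 1967) and posterior sampling (compare McAllester, 1999). The contribution lies in the matching lower bounds, which to our knowledge are new. They extend a device from Appendix B.1 of BST, which turns a tree of theories into one disjunction per level.

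**Overview of the paper.** Section 2 defines four properties of a family and separates them. Sections 3 to 5 establish the following table. The first row assumes that $\mathfrak Z$ is essentially undecidable and recursively axiomatized.

| Rule | Can learn $\mathcal F$ if and only if $\mathcal F$ | Risk then achieved |
|---|---|---|
| shortest-axiom rule | is covered by $T$ | exponential |
| deterministic system | is $\sigma$-centered | exponential |
| randomized system | has a prior | $o(1/n)$ |
| predictor | is $\sigma$-linked | exponential |

Section 6 shows that requiring finitely described outputs changes the rates of systems but not the families they can learn. Appendix A recalls the outside results used, and Appendix B contains the proofs.

## 2 Formal background

Let $\Omega$ be the compact metrizable space of completions. Write $[e]$ for the clopen set of completions containing a sentence $e$, and $[t]$ for the closed set of those containing a theory $t$. A family $\mathcal F$ of theories

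- is **covered by $T$** if each member is contained in a member of $T$;
- is **$\sigma$-centered** if there are countably many completions such that each member is contained in one of them;
- **has a prior** if some Borel probability measure $\mu$ on $\Omega$ satisfies $\mu[t]>0$ for all $t\in\mathcal F$;
- is **$\sigma$-linked** if it is a countable union of subfamilies in which any two members are jointly consistent.

Each property passes to subfamilies and to countable unions. For priors, take a mixture of the measures.

Each property also implies the next. The first two implications are immediate. For the third, note that $\mu[t]=\inf_{e\in t}\mu[e]$, so each $t$ can be assigned some $e\in t$ with $\mu[t]>\mu[e]/2$. Two theories assigned the same $e$ have a common completion.

Some results need the following assumption of BST, which holds for Peano arithmetic and, if it is consistent, for ZF.

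**(U)** *$\mathfrak Z$ is recursively axiomatized and essentially undecidable.*

**Theorem 1.** *Under (U), the three implications are strict (see Appendix B.1):*

1. *Some completion is contained in no member of $T$.*
2. *Some family $\mathcal F^*\supseteq T$ has a prior and is not $\sigma$-centered.*
3. *For every $k\ge2$, some family has no prior although any $k$ of its members are jointly consistent.*

The family $\mathcal F^*$ is explicit. Go through all sentences in order. Whenever a sentence is undecided by those already adopted, adopt it or its negation according to a fair coin. Let $\lambda$ be the law of the resulting completion. Then
$$\mathcal F^*=T\cup\{t:\lambda[t]>0\}.$$

## 3 The deterministic case

We say that the risk is *exponential* on $\mathcal F$ if for all $t\in\mathcal F$ and $M\in D(t)$ there are $C,c>0$ with $r_n(M)\le C\exp(-cn)$.

**Theorem 2.** *If $\mathcal F$ is covered by $T$, the shortest-axiom rule has exponential risk on $\mathcal F$. Under (U), it is arbitrarily slow on every other family (see Appendix B.4).*

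The second statement applies even to families with one member. For example, over Peano arithmetic the shortest-axiom rule is arbitrarily slow on true arithmetic.

**Theorem 3.** *If $\mathcal F$ is $\sigma$-centered, some deterministic system has exponential risk on $\mathcal F$. Otherwise every deterministic system is arbitrarily slow on $\mathcal F$ (see Appendix B.5).*

Thus a deterministic system that achieves any rate at all can be replaced by one that picks the first fitting theory from a fixed list. The lower bound holds whatever oracle the system has. It also allows the system to use the order and the syntax of the examples.

## 4 The randomized case

Given a prior $\mu$, the *posterior system* outputs a completion drawn from $\mu$ conditioned on containing the sample. If that event is null, it outputs a fixed completion.

**Theorem 4.** *If $\mu$ is a prior for $\mathcal F$, then for all $t\in\mathcal F$ and $M\in D(t)$ the posterior system satisfies*
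$$r_n(M)\le\frac{1+\ln(1/\mu[t])}{n}\qquad\text{and}\qquad n\,r_n(M)\to0 .$$
*If $\mathcal F$ has no prior, every randomized system is arbitrarily slow on $\mathcal F$ (see Appendix B.6).*

In particular, any rate, however slow and with constants depending on $M$, can be improved to $1/n$ with a constant depending only on the target.

**Remark.** The criterion can be stated without measures. A family has a prior exactly when it is a countable union of subfamilies $\mathcal F_j$, with numbers $\delta_j>0$, such that every list of $m$ members of $\mathcal F_j$ has at least $\delta_jm$ jointly consistent entries. Repetitions are allowed in the list. For one direction, take $\mathcal F_j=\{t\in\mathcal F:\mu[t]\ge1/j\}$ and average over $\mu$. For the other, apply Kelley's theorem (Appendix A) to the sentences in $\bigcup\mathcal F_j$.

Outside the $\sigma$-centered case, the bound $o(1/n)$ cannot be replaced by any fixed rate faster than $1/n$.

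**Theorem 5.** *If a randomized system learns $\mathcal F$ at a rate $R$ with $nR(n)\to0$, then $\mathcal F$ is $\sigma$-centered (see Appendix B.7).*

**Corollary 1.** *Under (U), a randomized system has risk $o(1/n)$ on $\mathcal F^*$, while every deterministic system is arbitrarily slow on $\mathcal F^*$.*

**Proof.** Combine Theorems 1(2), 3 and 4. □

In ordinary binary classification, randomization can be removed by a majority vote over the coins, at the cost of doubling the risk. That argument fails here because a majority vote of consistent theories need not be consistent. Corollary 1 shows that no other method can replace it.

## 5 Prediction without consistency

**Theorem 6.** *If $\mathcal F$ is $\sigma$-linked, some deterministic predictor has exponential risk on $\mathcal F$. Otherwise every randomized predictor is arbitrarily slow on $\mathcal F$ (see Appendix B.8).*

**Corollary 2.** *Under (U), there is a family on which one predictor has risk zero without using any example, while every randomized system is arbitrarily slow.*

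**Proof.** Take a family from Theorem 1(3). Its members are pairwise consistent, so a predictor may accept their union. Theorem 4 gives the lower bound. □

No sentence is proved by one member of this family and refuted by another. The lower bound therefore cannot come from the argument of BST, which needs sentences that take both truth values.

The obvious obstacle to prediction is an uncountable set of pairwise contradictory theories. Whether it is the only obstacle depends on Todorcevic's Open Coloring Axiom, OCA (Appendix A). For an earlier independence result in learning theory, see Ben-David *et al.* (2019).

**Corollary 3.** *Under (U), OCA is equivalent to the following statement: every family that no predictor learns contains uncountably many pairwise contradictory theories.*

**Proof.** Regard a family as a subspace of $\{0,1\}^{\text{sentences}}$. Its contradictory pairs form an open graph, so OCA and Theorem 6 imply the statement.

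Conversely, let $G$ be an open graph on a separable metric space. Write $G=\bigcup_i U_i\times V_i$ with $U_i,V_i$ open. These two sets are disjoint because $G$ has no loops. Take independent sentences $l_i$ from Lemma 1 below, and let $t_x$ be generated by
$$\{l_i:x\in U_i\}\cup\{\neg l_i:x\in V_i\}.$$
Then $t_x$ and $t_y$ are contradictory exactly when $(x,y)\in G$. By the statement and Theorem 6, the family $\{t_x\}$ either is $\sigma$-linked or has uncountably many pairwise contradictory members. These cases give the two alternatives of OCA. □

## 6 Finitely described outputs

The systems of Theorems 3 and 4 output completions, whereas BST ask for finitely described axioms.

**Theorem 7** *(see Appendix B.9).*

1. *Every system can be turned into a finitary system whose risk is larger by at most $1/(n+1)$, for every $M$ and $n\geq 1$. Deterministic systems remain deterministic.*
2. *If a theory $t$ is contained in no member of $T$, then for every randomized finitary system some $M\in D(t)$ satisfies $\limsup_n n\,r_n(M)\ge1$.*

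**Corollary 4.** *For randomized finitary systems, every family $\mathcal F$ falls into exactly one of three cases.*

1. *It is covered by $T$, and exponential risk is achievable.*
2. *It has a prior but is not covered by $T$, and*
$$\min_{\text{system}}\ \sup_{t\in\mathcal F,\ M\in D(t)}\ \limsup_{n\to\infty}\ n\,r_n(M)=1 .$$
3. *It has no prior, and every system is arbitrarily slow.*

*The same holds for deterministic finitary systems if "has a prior" is replaced by "is $\sigma$-centered" throughout.*

**Proof.** The first case is Theorem 2. For the second, apply Theorem 7(1) to the system of Theorem 4 or Theorem 3, and use Theorem 7(2) for the lower bound. The third case is contained in Theorems 4 and 3. □

Under (U), the family $\mathcal F^*$ is in the second case for randomized systems and in the third for deterministic ones. Suppose also that descriptions can be listed effectively, and that the axioms can be enumerated effectively from a description. The randomized finitary system for $\mathcal F^*$ then needs only fair coins and a halting oracle. It draws completions from the prior of Appendix B.1, one sentence at a time, and rejects those that contradict the sample. It returns a finite part of the first one accepted.

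## 7 Discussion

BST associate fast convergence with a finitely describable target. Up to inclusion of theories, this is the exact condition for their shortest-axiom rule. Deterministic systems in general are limited to a countable list of candidate completions. Randomized systems go beyond every such list, and they succeed exactly when some prior gives every admissible target positive probability.

The results have several limits. The lower bounds hold at infinitely many sample sizes, and their distributions need not be computable. The upper bounds for a general family assume access to its completions or its prior, and say nothing about running time. Finally, the lower bounds use conjunctions and disjunctions of examples freely. They do not settle the problem when examples are restricted to a class such as Horn clauses.

## A State of the art and definitions

A randomized rule assigns to each sample a Borel probability measure on $\{0,1\}^{\text{sentences}}$. Deterministic rules are a special case. Every theory extends to a completion, and a completion contains a disjunction only if it contains one of the disjuncts.

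**Kelley's theorem** (Kelley, 1959). *Let $\mathcal S$ be a set of sentences and let $\delta>0$. Suppose that for every list of $m\ge1$ members of $\mathcal S$, with repetitions allowed, some completion contains at least $\delta m$ of the entries. Then some Borel probability measure $\mu$ on $\Omega$ satisfies $\mu[e]\ge\delta$ for all $e\in\mathcal S$.*

Kelley states this for finitely additive measures on a Boolean algebra. Such a measure extends to a Borel measure on the Stone space.

**Open Coloring Axiom** (Todorcevic, 1989). An *open graph* on a space $X$ is a symmetric open subset of $X^2$ that avoids the diagonal. OCA says that for every open graph on a separable metric space $X$, either there is an uncountable clique or $X$ is a countable union of sets spanning no edge. OCA is consistent relative to ZFC and contradicts the continuum hypothesis. It appears only in Corollary 3.

## B Proof details

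### B.1 Proof of Theorem 1

The first lemma is essentially Theorems 1 and 2 of BST.

**Lemma 1.** *Under (U), for every consistent sentence $g$ there are sentences $l_1,l_2,\dots$ such that every assignment of truth values to them is consistent with $g$.*

**Proof.** No consistent finite extension of $\mathfrak Z$ is complete, since it would be decidable. Build a binary tree with root $g$, giving each node $e$ the children $e\wedge u$ and $e\wedge\neg u$ for some $u$ undecided by $e$. The nodes of a level are consistent and pairwise contradictory.

Let $l_b$ be the disjunction of all first children at level $b$. Each first child at that level implies $l_b$, and each second child implies $\neg l_b$. Every assignment is therefore implied by the nodes of a branch, and is consistent with $g$ by compactness. □

*Part 1.* By Lemma 1, $\Omega$ is uncountable, so some completion is not in $T$. It is contained in no theory other than itself.

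*Part 2.* Let $\nu$ give positive mass to one completion of each member of $T$. Then $(\lambda+\nu)/2$ is a prior for $\mathcal F^*$.

Every run of the procedure defining $\lambda$ tosses infinitely many coins, because no finite extension is complete. Different coin sequences give different completions. Hence $\lambda$ has no atoms.

Given completions $x_1,x_2,\dots$, we can therefore choose $g_i\in x_i$ with $\lambda[g_i]\le2^{-i-1}$. The completions containing every $\neg g_i$ have measure at least $1/2$. So the sentences $\neg g_i$ generate a member of $\mathcal F^*$ that lies in no $x_i$.

*Part 3.* Choose $d$ with $2^d>k$, and divide the sentences $l_i$ of Lemma 1 into blocks of size $d$. For $z\in(\{0,1\}^d)^{\mathbb N}$, let $t_z$ be generated by the sentences "block $j$ does not have the truth values $z_j$", for all $j$. Any $k$ of these theories leave an allowed assignment in each block, so they are jointly consistent.

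Now draw the $z_j$ independently and uniformly. A fixed completion contains $t_z$ with probability $\lim_j(1-2^{-d})^j=0$. The set $\{(x,z):t_z\subseteq x\}$ is closed. By Fubini's theorem, every $\mu$ satisfies $\mu[t_z]=0$ for almost all $z$. □

### B.2 Reduction to one sample size

The next lemma is a Baire category analogue of the locking sequences of Blum & Blum (1975). Call a distribution *simple* if it has finite support and rational masses. There are countably many simple distributions.

**Lemma 2.** *Fix a rule, a theory $t$ and numbers $B_k(n)$. Suppose that for each $M\in D(t)$ there is $k$ such that $r_n(M)\le B_k(n)$ for all $n\ge k$. Then there are $k$, a simple $M_0\in D(t)$ and a rational $\rho\in(0,1)$ such that*
$$r_n\big((1-\rho)M_0+\rho Q\big)\le B_k(n)\qquad\text{for all }n\ge k\text{ and all }Q\in D(t).$$

**Proof.** The space $D(t)$ is complete in the $\ell^1$ metric, and
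$$|r_n(M)-r_n(M')|\le(n+1)\|M-M'\|_1 .$$
So the sets $\{M:r_n(M)\le B_k(n)\text{ for all }n\ge k\}$ are closed, and they cover $D(t)$. By Baire's theorem one of them has nonempty interior. Simple distributions are dense, so it contains a closed ball of radius $2\rho$ around a simple $M_0$, for some rational $\rho\in(0,1)$. This ball contains all the stated mixtures. □

A *frame* is a triple $(M_0,\rho,n)$ with $M_0$ simple, $\rho\in(0,1)$ rational and $n\ge1$. Given a frame, put $L=2n$. For sentences $s=(s_1,\dots,s_L)$, define a distribution $M_s$ by first drawing a *label*:

- with probability $1-\rho$, the label is $0$ and the example is drawn from $M_0$;
- for $b=1,\dots,L$, with probability $\rho/L$, the label is $b$ and the example is $s_b$.

Define
$$p_b(s)=P\big(s_b\notin H_n\ \big|\ \text{none of the first $n$ examples has label }b\big).$$
Under this conditioning, the law of $H_n$ does not depend on $s_b$.

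**Lemma 3.** *Let $\mathcal P$ be one of the four properties of Section 2. Suppose that a rule learns a family $\mathcal F$ lacking $\mathcal P$. Then there are a frame and a subfamily $\mathcal G\subseteq\mathcal F$ lacking $\mathcal P$ such that every $t\in\mathcal G$ contains the support of $M_0$ and satisfies*
$$\frac1L\sum_{b=1}^Lp_b(s)<\frac12\qquad\text{for all }s_1,\dots,s_L\in t.\tag{1}$$

**Proof.** Let $R$ be the rate. For each $t\in\mathcal F$, apply Lemma 2 with $B_k(n)=kR(n)$, and choose $n\ge k$ with $kR(n)<\rho/4$. This assigns a frame to $t$. Since $(1-\rho/L)^n\ge1-\rho/2\ge1/2$, any $s_1,\dots,s_L\in t$ satisfy
$$\frac\rho4>r_n(M_s)\ge\sum_{b=1}^L\frac\rho L\Big(1-\frac\rho L\Big)^np_b(s)\ge\frac{\rho}{2L}\sum_{b=1}^Lp_b(s).$$
This gives (1). There are countably many frames, and $\mathcal P$ is preserved by countable unions. So the theories assigned to some one frame form a family lacking $\mathcal P$. □

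### B.3 Trees of large sentences

Let $\mathcal G$ lack the property $\mathcal P$, and write $\mathcal G_e=\{t\in\mathcal G:e\in t\}$. Call $e$ *large* if $\mathcal G_e$ lacks $\mathcal P$. Tautologies are large. Every large sentence belongs to a member of $\mathcal G$, because the empty family has $\mathcal P$.

**Lemma 4.** *Let $e$ be large, and let $\mathcal S$ be the set of large sentences that imply $e$.*

1. *If $\mathcal P$ is "$\sigma$-centered", then for every $N$ there is a finite list in $\mathcal S$ such that, given any $N$ completions, some entry belongs to none of them.*
2. *If $\mathcal P$ is "has a prior", then for every $\delta>0$ there is a nonempty finite list in $\mathcal S$ such that every completion contains less than a fraction $\delta$ of the entries.*
3. *If $\mathcal P$ is "$\sigma$-linked", then $\mathcal S$ contains two contradictory sentences.*

**Proof.** Remove from $\mathcal G_e$ every theory that contains a sentence which is not large, and call the remainder $\mathcal G'$. The removed theories lie in a countable union of families with $\mathcal P$. Hence $\mathcal G'$ lacks $\mathcal P$. Moreover, $e\wedge g\in\mathcal S$ whenever $g\in t\in\mathcal G'$.

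(1) Given completions $x_1,\dots,x_N$, some $t\in\mathcal G'$ is contained in none of them. Choose $g_i\in t\setminus x_i$. Then $e\wedge g_1\wedge\dots\wedge g_N$ lies in $\mathcal S$ and in no $x_i$. So the open sets $[\neg h]^N$, for $h\in\mathcal S$, cover the compact space $\Omega^N$. A finite subcover gives the list.

(2) If there were no such list, Kelley's theorem would give $\mu$ with $\mu[h]\ge\delta$ for all $h\in\mathcal S$. Every $t\in\mathcal G'$ would then satisfy $\mu[t]=\inf_{g\in t}\mu[e\wedge g]\ge\delta$. This would make $\mu$ a prior for $\mathcal G'$.

(3) Two members of $\mathcal G'$ are jointly inconsistent. By compactness, one contains a sentence $g$ and the other contains $\neg g$. Take $e\wedge g$ and $e\wedge\neg g$. □

We use Lemma 4 to build finite trees of depth $L$. The root, at level $0$, is a tautology. The children of a node are the entries of a list supplied by the lemma, with repeated entries counted as different nodes.

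A *selector* at level $b$ chooses one child of every node of level $b-1$. Its *value* is the disjunction of the chosen children.

**Lemma 5.** *Choose any selectors at levels $1,\dots,L$, with values $s_1,\dots,s_L$. Then one member of $\mathcal G$ contains all of $s_1,\dots,s_L$.*

**Proof.** Follow the selectors from the root to a leaf. The leaf implies every node on this path, and the path's node at level $b$ is a disjunct of $s_b$. The leaf is large, so it belongs to a member of $\mathcal G$. □

The sentences $s_b$ can thus be chosen separately, and in any order, while remaining theorems of a common target. The lower bounds of Theorems 3 and 4 use this freedom to contradict (1).

### B.4 Proof of Theorem 2

We first record the upper bound shared by Theorems 2, 3 and 6. Given sets of sentences $K_1,K_2,\dots$, the *first-fit rule* outputs the first one containing the sample, or $K_1$ if there is none. Suppose $t\subseteq K_j$ and $M\in D(t)$, and put $q_i=M\{e:e\notin K_i\}$. Then
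$$r_n(M)\le\sum_{i<j}q_i(1-q_i)^n.\tag{2}$$
Each term is zero or decays exponentially. The shortest-axiom rule is first-fit on an enumeration $t_1,t_2,\dots$ of $T$, which proves the first assertion.

Now assume (U), and suppose that this rule learns a family not covered by $T$. Lemma 3 gives a frame and a theory $t$ that contains the support of $M_0$, satisfies (1), and lies in no member of $T$.

Let $g$ be the conjunction of the support of $M_0$, and take $l_1,\dots,l_L$ from Lemma 1. Each of the $2^L$ assignments to these sentences generates, together with $g$, a member of $T$. Choose $N$ so that all these theories occur among $t_1,\dots,t_N$. By taking a conjunction, choose $\theta\in t$ that belongs to none of $t_1,\dots,t_N$.

Let $s_b$ be $\theta\vee l_b$ or $\theta\vee\neg l_b$, according to independent fair coins. (Similar disjunctions appear in Theorem 4 of BST.) All these sentences lie in $t$.

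Every sample from $M_s$ is contained in one of the $2^L$ theories above, so $H_n$ is among $t_1,\dots,t_N$. Hence $\theta\notin H_n$, and $H_n$ contains at most one of the two candidates for $s_b$. When label $b$ is absent, $H_n$ is independent of coin $b$. Therefore $\mathbb E\,p_b(s)\ge1/2$ for every $b$, which contradicts (1). □

### B.5 Proof of Theorem 3

If $\mathcal F$ is $\sigma$-centered, apply (2) to the witnessing completions.

Conversely, suppose that a deterministic system learns a family that is not $\sigma$-centered. Take the frame and the subfamily $\mathcal G$ from Lemma 3. We build the tree from the root and then choose the sentences in the opposite order, in the manner of adversary arguments for hat-guessing games.

**Step 1: building the tree.** Let $W_0$ be the support of $M_0$. For $j\ge1$, let $W_j$ be the finite set of values of selectors at level $j$. Once the levels before $b$ are built, put
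$$N_b=\big(|W_0|+\dots+|W_{b-1}|+L\big)^n.$$
Give each node of level $b-1$ the children supplied by Lemma 4(1) with $N=N_b$.

Given at most $N_b$ theories, some member of $W_b$ belongs to none of them. To see this, extend the theories to completions, and select at each node a child lying in none of these completions. The disjunction of the selected children also lies in none of them.

**Step 2: choosing $s_L,s_{L-1},\dots,s_1$.** Suppose that $s_{b+1},\dots,s_L$ have been chosen. There are at most $N_b$ samples of length $n$ with entries in
$$W_0\cup\dots\cup W_{b-1}\cup\{s_{b+1},\dots,s_L\}.$$
The system is deterministic, so it has at most $N_b$ outputs on these samples. By Step 1, we can choose $s_b\in W_b$ outside all of them.

**Step 3: conclusion.** For $j<b$, the later choice of $s_j$ is made within $W_j$. Hence every sample from $M_s$ without label $b$ was considered when $s_b$ was chosen. So $p_b(s)=1$ for every $b$. By Lemma 5, this contradicts (1). □

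### B.6 Proof of Theorem 4

**Upper bound.** Fix $t\in\mathcal F$ and $M\in D(t)$, and put $q(x)=M\{e:e\notin x\}$. The set $V$ of completions containing the sample includes $[t]$, and $P(x\in V)=(1-q(x))^n$. For every Borel function $f\ge0$, Fubini's theorem gives
$$\mathbb E f(q(H_n))=\mathbb E\Big[\frac1{\mu(V)}\int_Vf(q)\,d\mu\Big]\le\frac1{\mu[t]}\int f(q)(1-q)^n\,d\mu .$$

Taking an indicator for $f$ gives $P(q(H_n)>\epsilon)\le\min\{1,\exp(-n\epsilon)/\mu[t]\}$. Integrating over $\epsilon$ yields the first bound.

Taking $f(q)=nq$ yields the second bound by dominated convergence, since $nq(1-q)^n$ is at most $1$ and tends to $0$ for each $q\in[0,1]$.

**Lower bound.** Suppose that a randomized system learns a family with no prior. Take the frame and $\mathcal G$ from Lemma 3. Build the tree level by level. If level $b-1$ has $m$ nodes, give each of them the children supplied by Lemma 4(2) with $\delta=1/(2m)$.

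At every internal node choose a child uniformly, with all choices independent. This defines independent random selectors, with values $s_1,\dots,s_L$. For a fixed theory $H$ and a completion $x\supseteq H$, a union bound over the $m$ nodes of level $b-1$ gives
$$P(s_b\in H)\le P(s_b\in x)\le m\delta=\tfrac12 .$$

When label $b$ is absent, the output $H_n$ is independent of the selector at level $b$. Therefore $\mathbb E\,p_b(s)\ge1/2$ for every $b$. Some choice of selectors thus has $L^{-1}\sum_bp_b(s)\ge1/2$. By Lemma 5, this contradicts (1). □

### B.7 Proof of Theorem 5

For a simple distribution $M_0$, write $P_{M_0}$ for probabilities when the examples are drawn from $M_0$. Put
$$K(M_0)=\{e:\ P_{M_0}(e\notin H_n)\to0\}.$$
For large $n$, any given finite subset of $K(M_0)$ lies in the theory $H_n$ with positive probability. So $K(M_0)$ is consistent and extends to a completion. It remains to show that each $t\in\mathcal F$ lies in one of these countably many sets.

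Apply Lemma 2 to $t$ with $B_k(n)=kR(n)$, obtaining $k$, $M_0$ and $\rho$. Let $e\in t$ and $n\ge\max\{k,1/\rho,2\}$. Let $M$ return $e$ with probability $1/n$ and otherwise draw from $M_0$. Then $M$ has the form $(1-\rho)M_0+\rho Q$ with $Q\in D(t)$, so
$$kR(n)\ge r_n(M)\ge\frac1n\Big(1-\frac1n\Big)^nP_{M_0}(e\notin H_n)\ge\frac1{4n}P_{M_0}(e\notin H_n).$$
Since $nR(n)\to0$, we get $e\in K(M_0)$. □

### B.8 Proof of Theorem 6

Suppose that $\mathcal F=\bigcup_j\mathcal F_j$ with each $\mathcal F_j$ pairwise consistent. The set $K_j=\bigcup\mathcal F_j$ contains no pair $e,\neg e$. So first-fit on these sets is a predictor, and (2) applies.

Conversely, suppose that a predictor learns a family that is not $\sigma$-linked. Take the frame and $\mathcal G$ from Lemma 3, and build a binary tree with Lemma 4(3). The nodes of each level are pairwise contradictory.

Let $l_b$ be the disjunction of the first children at level $b$. As in Lemma 1, each assignment to $l_1,\dots,l_L$ is implied by a leaf, and so lies in a member of $\mathcal G$.

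Let $s_b$ be $l_b$ or $\neg l_b$, according to independent fair coins. The predictor accepts at most one of the two. When label $b$ is absent, its output is independent of coin $b$. Hence $\mathbb E\,p_b(s)\ge1/2$ for every $b$, which contradicts (1). □

### B.9 Proof of Theorem 7

*Part 1.* Enumerate all sentences. Keep the members of $H_n$ whose index is at most the largest index in the sample, and output the theory they generate. This is a consistent finite extension of $\mathfrak Z$.

An additional error requires the index of $e_{n+1}$ to be strictly larger than those of $e_1,\dots,e_n$. By exchangeability, this has probability at most $1/(n+1)$.

*Part 2.* Suppose that $\limsup_n n\,r_n(M)<1$ for every $M\in D(t)$. Apply Lemma 2 with $B_k(n)=(1-1/k)/n$, obtaining $k$, $M_0$ and $\rho$. Fix $n\ge k$, $\epsilon>0$ and an integer $J\geq1$.

Choose $s_1,\dots,s_J\in t$ in this order. There are finitely many samples of length $n$ over the support of $M_0$ and $s_1,\dots,s_{j-1}$. Since $T$ is countable, some finite $T_j\subseteq T$ contains the output with probability at least $1-\epsilon$ on each of these samples. No member of $T_j$ contains $t$. Taking a conjunction, we obtain $s_j\in t$ outside every member of $T_j$.

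Draw examples from $M_0$ with probability $1-\rho$, giving them label $0$. Draw each $s_j$ with probability $\rho/J$, giving it label $j$. If the test example has label $j\geq1$ and all $n$ training labels are smaller, the system fails with probability at least $1-\epsilon$. Hence
$$\frac{1-1/k}{n}\ \ge\ (1-\epsilon)\sum_{j=1}^J\frac\rho J\Big(1-\rho+\frac{\rho(j-1)}J\Big)^n .$$

Letting $J\to\infty$ and $\epsilon\to0$ gives
$$\frac{1-1/k}{n}\ \ge\ \int_{1-\rho}^1u^n\,du=\frac{1-(1-\rho)^{n+1}}{n+1}.$$
This holds for every $n\ge k$. Multiplying by $n$ and letting $n\to\infty$ gives $1-1/k\ge1$, a contradiction. □
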